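# Formula Progression for LTL over Finite Traces: Rewriting the Specification to Obtain the Minimal Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-the-fly synthesis for LTLf explores an automaton whose states are the progressions of the specification, in negation normal form, up to propositional equivalence. This automaton need not be minimal. We ask whether the cause is the property or only its wording, and show that it is always the wording. A formula with $n$ temporal subformulas has an equivalent one with at most $2n+4$ whose progression automaton is minimal, and on whose states semantic entailment coincides with propositional entailment. The Boolean part of the new formula may be exponentially large. With shared subformulas counted once, polynomial size is always achievable if PSPACE ⊆ P/poly, and only if PSPACE ⊆ NP/poly. The rewriting needs polynomial work space, whereas deciding whether the original automaton is already minimal is EXPSPACE-complete. If valid and unsatisfiable states must also reduce to the constants true and false, then $O(n2^n)$ temporal subformulas suffice, and some formulas require $2^n/n^{O(1)}$. Finally, the automata produced by progression are, up to isomorphism, exactly the counter-free transition-based automata with all states reachable.

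## 1 Introduction

Reactive synthesis constructs a system from a description of its intended behavior. For specifications in Linear Temporal Logic over finite traces (LTLf) [9], it amounts to solving a reachability game on a deterministic automaton [10]. This automaton can be doubly exponential in the specification, so it pays to build as little of it as possible.

Xiao et al. [20] build the automaton while solving the game. Their states are formulas, successors are computed by *formula progression* [2], and two states are merged when they are propositionally equivalent. Propositional reasoning misses some relations between states, with two consequences. Firstly, the automaton may not be minimal. In some of their experiments the explored part alone exceeds the complete minimal automaton, and they propose on-the-fly minimization as future work. Secondly, their state-entailment optimization relies on temporal satisfiability checks to compare states.

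The progression automaton depends on how the specification is written. This suggests leaving the algorithm unchanged and asking: *can every property be written so that plain progression produces its minimal automaton?* More generally, which automata can progression produce? The classical theorems of Kamp [14] and McNaughton and Papert [16] identify the *languages* of these automata. They do not settle our questions, because propositional equivalence also compares states on truth assignments that no trace realizes.

We answer both questions. Below, formulas are in negation normal form, $n$ is the number of temporal subformulas of the input, and size is the number of distinct subformulas.

- **Minimality is always attainable.** There is an equivalent formula with at most $2n+4$ temporal subformulas whose progression automaton is minimal. All entailments between its states are propositional (Theorem 3.3).
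- **The Boolean cost is tied to PSPACE.** The rewriting may add $O(n2^n)$ Boolean connectives. Polynomial size is always possible if PSPACE ⊆ P/poly, and only if PSPACE ⊆ NP/poly (Theorem 3.4).
- **Testing takes more space than repairing.** The rewriting uses polynomial work space, but deciding whether a progression automaton is minimal is EXPSPACE-complete (Theorem 4.2).
- **Reaching the constants costs an exponential.** One can also make every valid state reduce to true and every unsatisfiable state to false, using $O(n2^n)$ temporal subformulas. For an infinite family of formulas, this is optimal up to a factor polynomial in $n$ (Theorems 6.1 and 6.2).
- **Counter-freeness is the only constraint.** A transition-based automaton with all states reachable is isomorphic to a progression automaton iff it is counter-free. Propositional entailment between its states can be any partial order compatible with transitions and acceptance (Theorem 6.3).

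*Origin of the Results.* The automaton we study is that of [20]. We use two classical ideas: Brzozowski's minimization by reversal [5], and the chains of subsets from the holonomy decomposition [22, 12]. The new step is to realize them inside a formula, using only monotone functions, so that they work on *every* truth assignment. Section 7 gives further credits.

## 2 Preliminaries

Fix a finite set $\mathcal P$ of propositions and let $\Sigma=2^{\mathcal P}$. A *trace* is a nonempty word over $\Sigma$. We use $a$ for letters, $u$ for possibly empty words, and $\rho$ for traces.

### 2.1 LTLf and Its Propositional Semantics

Formulas are given by
$$\varphi::=\mathit{tt}\mid\mathit{ff}\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\mathsf N\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi,$$
with the usual finite-trace semantics. Here $\mathsf X$ is strong Next and $\mathsf N$ is weak Next. We put $\mathsf F\varphi=\mathit{tt}\,\mathsf U\,\varphi$ and $\mathsf G\varphi=\mathit{ff}\,\mathsf R\,\varphi$. Semantic entailment and equivalence are written $\Rightarrow$ and $\equiv$. The *dual* $\overline\varphi$ is the negation normal form of $\neg\varphi$.

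A formula is *temporal* if it is a literal or its root is $\mathsf X$, $\mathsf N$, $\mathsf U$ or $\mathsf R$. The set of temporal subformulas of $\varphi$ is $\mathrm{tcl}(\varphi)$. The *size* $|\varphi|$ is the number of distinct subformulas, and algorithms receive formulas with these shared. In bounds involving $n=|\mathrm{tcl}(\varphi)|$, we assume that $n\ge1$ and that every proposition occurs in $\varphi$, so $|\mathcal P|\le n$.

A *valuation* $v$ assigns an arbitrary bit to each temporal formula. Evaluating the outer conjunctions and disjunctions gives a value $\varphi(v)$, which is monotone in $v$. We write $\varphi\le_p\psi$ (*propositional entailment*) if $\varphi(v)\le\psi(v)$ for all $v$, and $\varphi\sim\psi$ if equality always holds. A trace $\rho$ defines the valuation $v_\rho$ that records which temporal formulas it satisfies. Then $\rho\models\varphi$ iff $\varphi(v_\rho)=1$, so $\le_p$ implies $\Rightarrow$.

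### 2.2 Progression Automata

A *transition-based DFA* (TDFA) has a finite state set $Q$, an initial state, a transition function $\delta:Q\times\Sigma\to Q$, and accepting transitions $T\subseteq Q\times\Sigma$. It accepts a trace if the last transition taken is in $T$. **All states are assumed reachable.** A TDFA is *minimal* if distinct states accept distinct sets of traces. It is *counter-free* if, for some $r$, we have $\delta(q,u^r)=\delta(q,u^{r+1})$ for all $q$ and $u$.

The progression $\mathrm{fp}(\cdot,a)$ fixes constants, commutes with $\wedge$ and $\vee$, and replaces a literal by its truth value in $a$. On the other formulas,
$$\begin{aligned}
\mathrm{fp}(\mathsf X\alpha,a)&=\mathrm{fp}(\mathsf N\alpha,a)=\alpha,\\
\mathrm{fp}(\alpha\,\mathsf U\,\beta,a)&=\mathrm{fp}(\beta,a)\vee(\mathrm{fp}(\alpha,a)\wedge(\alpha\,\mathsf U\,\beta)),\\
\mathrm{fp}(\alpha\,\mathsf R\,\beta,a)&=\mathrm{fp}(\beta,a)\wedge(\mathrm{fp}(\alpha,a)\vee(\alpha\,\mathsf R\,\beta)).
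\end{aligned}$$
It extends to words letter by letter. As shown in [20], progression respects $\sim$, creates no new temporal subformulas, and satisfies $a\rho\models\varphi$ iff $\rho\models\mathrm{fp}(\varphi,a)$.

The *progression automaton* $\mathcal A_\varphi$ has the $\sim$-classes of the formulas $\mathrm{fp}(\varphi,u)$ as states. It starts in the class of $\varphi$ and moves by $\mathrm{fp}$. A transition $(s,a)$ is accepting iff the one-letter trace $a$ satisfies $s$. Each state therefore accepts exactly its models.

**Definition 2.1.** A formula $\varphi$ is *faithful* if $s\Rightarrow t$ implies $s\le_p t$ for all states $s,t$ of $\mathcal A_\varphi$. It is *decisive* if every valid state is $\sim\mathit{tt}$ and every unsatisfiable state is $\sim\mathit{ff}$.

The progression automaton of a faithful formula is minimal.

### 2.3 Monotone Cascades

**Definition 2.2.** A *monotone cascade* of length $m$ gives, for each letter $a$, a map $v\mapsto a\cdot v$ on $\{0,1\}^m$ such that $(a\cdot v)_i$ is a monotone function of $v_1,\dots,v_i$. Words act from right to left: $(ab)\cdot v=a\cdot(b\cdot v)$.

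List $\mathrm{tcl}(\varphi)$ as $\chi_1,\dots,\chi_n$, with subformulas first. Setting $(a\cdot v)_i=\mathrm{fp}(\chi_i,a)(v)$ defines a monotone cascade. By induction on $u$,
$$\mathrm{fp}(\varphi,u)(v)=\varphi(u\cdot v).\tag{1}$$
The *type* of $\rho$ is the restriction of $v_\rho$ to $\mathrm{tcl}(\varphi)$. We write $D_\varphi\subseteq\{0,1\}^n$ for the set of types. If $\rho$ has type $d$, then $a\rho$ has type $a\cdot d$, so $D_\varphi$ is closed under the action. Membership in $D_\varphi$ is in PSPACE: guess a trace backwards, store only its current type, and apply Savitch's theorem.

We repeatedly use the *dual-rail form* of a Boolean circuit. It is obtained by pushing negations to the inputs and replacing each negated input $\neg x$ by a separate input $\bar x$. It is monotone, has linear size, and computes the original function whenever $\bar x=\neg x$ for all inputs.

## 3 Rewriting for Minimality

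### 3.1 Approach Overview

The formula $\mathsf{GF}p$ has the two equivalent states $\mathsf{GF}p$ and $\mathsf Fp\wedge\mathsf{GF}p$. They differ only when $\mathsf{GF}p$ is true and $\mathsf Fp$ is false, which happens in no type. In general, two states are equivalent iff they agree on $D_\varphi$.

We would like to make all states false outside $D_\varphi$. Monotonicity forbids this, since $D_\varphi$ need not be upward closed. Instead, we add the duals of all temporal subformulas and use two guards. One forces some unrealizable valuations to false, and the other forces the rest to true. Progression consumes the guards, so we add a tautology and a contradiction that reissue them at each step.

### 3.2 How to Rewrite a Formula

Let $V=\{\chi_i,\overline{\chi_i}\mid 1\le i\le n\}$. This set is closed under taking temporal subformulas. A *$V$-formula* is a positive Boolean combination of members of $V$ and constants. Progressions of $V$-formulas are again $V$-formulas.

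Let $C$ be a Boolean circuit for membership in $D_\varphi$. Let $\widehat C$ be its dual-rail form, with $\chi_i$ and $\overline{\chi_i}$ substituted for the two versions of the $i$-th input. Define
$$\mathit{ok}=\widehat C\wedge\bigwedge_i(\chi_i\vee\overline{\chi_i}),\qquad \mathit{clash}=\bigvee_i(\chi_i\wedge\overline{\chi_i}).$$

**Lemma 3.1.** *A valuation $v$ agrees on $V$ with some $v_\rho$ iff $\mathit{ok}(v)=1$ and $\mathit{clash}(v)=0$.*

*Proof.* The two conditions say that $v(\overline{\chi_i})=1-v(\chi_i)$ for all $i$ and that $(v(\chi_1),\dots,v(\chi_n))\in D_\varphi$. ∎

In particular, $\mathit{ok}$ is valid and $\mathit{clash}$ is unsatisfiable. For a $V$-formula $s$, put
$$\Gamma=\mathsf G\,\mathsf N\,\mathit{ok},\qquad\Delta=\mathsf F\,\mathsf X(\Gamma\wedge\mathit{ok}\wedge\mathit{clash}),$$
$$W(s)=\Delta\vee\big(\Gamma\wedge\mathit{ok}\wedge(\mathit{clash}\vee s)\big).$$

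**Lemma 3.2.** *For all $V$-formulas $s,t$ and letters $a$:*

1. *$W(s)\equiv s$;*
2. *$\mathrm{fp}(W(s),a)\sim W(s')$ for some $V$-formula $s'$;*
3. *if $s\Rightarrow t$, then $W(s)\le_p W(t)$.*

*Proof.* (1) The formulas $\mathit{ok}$ and $\Gamma$ are valid, while $\mathit{clash}$ and $\Delta$ are unsatisfiable.

(2) We have $\mathrm{fp}(\Gamma,a)\sim\Gamma\wedge\mathit{ok}$ and $\mathrm{fp}(\Delta,a)\sim\Delta\vee(\Gamma\wedge\mathit{ok}\wedge\mathit{clash})$. With $s'=\mathrm{fp}(\mathit{ok}\wedge(\mathit{clash}\vee s),a)$, this gives
$$\mathrm{fp}(W(s),a)\sim\Delta\vee(\Gamma\wedge\mathit{ok}\wedge\mathit{clash})\vee(\Gamma\wedge\mathit{ok}\wedge s')\sim W(s').$$

(3) Suppose $W(s)(v)=1$. If $\Delta(v)=1$, then $W(t)(v)=1$. Otherwise $\Gamma(v)=\mathit{ok}(v)=1$, and we are again done if $\mathit{clash}(v)=1$. In the remaining case $s(v)=1$, and $v$ agrees on $V$ with some $v_\rho$ by Lemma 3.1. Hence $\rho\models s$, so $\rho\models t$. Thus $t(v)=1$ and $W(t)(v)=1$. ∎

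**Theorem 3.3.** *Every formula $\varphi$ with $n$ temporal subformulas has an equivalent faithful formula with at most $2n+4$ temporal subformulas. Its size can be taken to be $O(|\varphi|+|C|)$ for any circuit $C$ recognizing $D_\varphi$. One of size $O(|\varphi|+n2^n)$ can be output using polynomial work space.*

*Proof.* Take $W(\varphi)$, which is equivalent to $\varphi$. By Lemma 3.2(2), all its states have the form $W(s)$. If $W(s)\Rightarrow W(t)$, then $s\Rightarrow t$ by (1), and $W(s)\le_pW(t)$ by (3). Besides the members of $V$, its temporal subformulas are $\Gamma$, $\Delta$ and their two Next subformulas. For the last claim, let $C$ be the disjunction of all types, which can be enumerated in polynomial space. ∎

Run on $W(\varphi)$, the algorithm of [20] therefore explores a part of the minimal TDFA of $\varphi$. Each of its entailment tests between states can be answered propositionally.

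### 3.3 When the Size Can Be Polynomial

The next theorem applies to all rewritings, including ones that are not efficiently computable.

**Theorem 3.4.**

1. *If PSPACE ⊆ P/poly, then every formula has an equivalent faithful formula of polynomial size.*
2. *If every formula has an equivalent formula of polynomial size whose progression automaton is minimal, then PSPACE ⊆ NP/poly.*

*Proof.* (1) The hypothesis gives polynomial-size circuits for $\{(\varphi,d)\mid d\in D_\varphi\}$. Fix the input $\varphi$ and apply Theorem 3.3.

(2) Let $M$ be a deterministic polynomial-space machine. For inputs of length $k$, encode its configurations as letters over polynomially many propositions $p_i$. We may assume that there is one accepting configuration and one rejecting configuration $a_{\mathrm{rej}}$, each its own successor. Let the propositional formula $\mathit{acc}$ describe the accepting configuration, and let $\sigma_i$ compute bit $i$ of the successor. These have polynomial size, and so does
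$$\varphi_k=\Big(\bigwedge_i\big((\sigma_i\wedge\mathsf Xp_i)\vee(\overline{\sigma_i}\wedge\mathsf X\neg p_i)\big)\Big)\ \mathsf U\ \mathit{acc}.$$
For a configuration $a$, the formula $\mathrm{fp}(\varphi_k,a)$ is satisfiable iff $M$ accepts from $a$.

Let $\psi_k\equiv\varphi_k$ be given by the hypothesis. By minimality, its only unsatisfiable state is $\mathrm{fp}(\psi_k,a_{\mathrm{rej}})$. If $a_x$ is the initial configuration on an input $x$ of length $k$, then
$$M\text{ accepts }x\iff\mathrm{fp}(\psi_k,a_x)\not\sim\mathrm{fp}(\psi_k,a_{\mathrm{rej}}).$$
With $\psi_k$ as advice, a valuation witnessing the right side can be guessed and checked in polynomial time. ∎

The inclusion in (2) would collapse the polynomial hierarchy [21].

## 4 Testing for Minimality

### 4.1 How to Turn a Cascade into Formulas

Section 2.3 extracted a cascade from a formula. The next lemma goes back, and lets us choose the truth values at the last position freely. For a function $f$ on $\{0,1\}^m$, write $f^u(v)=f(u\cdot v)$.

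**Lemma 4.1.** *Given a monotone cascade of length $m$ and a map $e:\Sigma\to\{0,1\}^m$, one can associate a formula $\langle f\rangle$ with each monotone $f:\{0,1\}^m\to\{0,1\}$ so that:*

1. *$\langle f\rangle\le_p\langle f'\rangle$ iff $f\le f'$;*
2. *$\mathrm{fp}(\langle f\rangle,a)\sim\langle f^a\rangle$;*
3. *$ua\models\langle f\rangle$ iff $f(u\cdot e(a))=1$.*

*The formula $\langle f\rangle$ has at most $2m+2|\mathcal P|+2$ temporal subformulas. Its size is $O(m+S)$ if the cascade, $e$ and $f$ have $\{\wedge,\vee\}$-circuits of total size $S$ over the bits $v_i$, the constants, and the literals over $\mathcal P$.*

*Proof.* Let $g_i(a,v_1,\dots,v_i)$ be a circuit for $(a\cdot v)_i$, and let $\eta_i$ be a propositional formula for $e(a)_i$. We define formulas $\theta_1,\dots,\theta_m$ in order. Obtain $\gamma_i^b$ from $g_i$ by substituting $\mathsf X\theta_j$ for $v_j$ when $j<i$, and the constant $b$ for $v_i$. Put
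$$\theta_i=(\tau_i\wedge\gamma_i^1)\ \mathsf U\ \big((\mathsf X\mathit{tt}\wedge\gamma_i^0)\vee(\mathsf N\mathit{ff}\wedge\eta_i)\big).$$
Here $\tau_i$ is a conjunction of $i$ copies of $\mathit{tt}$, which only keeps the $\theta_i$ syntactically distinct. Let $\langle f\rangle=f(\theta_1,\dots,\theta_m)$. The bounds follow by inspection, and (1) holds because the $\theta_i$ are distinct temporal formulas.

Since $\mathsf X\mathit{tt}$ progresses to $\mathit{tt}$ and $\mathsf N\mathit{ff}$ to $\mathit{ff}$,
$$\mathrm{fp}(\theta_i,a)\sim g_i(a,\theta_1,\dots,\theta_{i-1},0)\vee\big(g_i(a,\theta_1,\dots,\theta_{i-1},1)\wedge\theta_i\big).$$
By monotonicity, this is propositionally equivalent to $g_i(a,\theta_1,\dots,\theta_i)$, which proves (2). A one-letter trace satisfies $\theta_i$ iff it satisfies $\eta_i$. This is (3) for empty $u$, and the general case follows from (2). ∎

### 4.2 How Hard the Test Is

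We use the *exponential corridor tiling problem*, which is EXPSPACE-complete (see [18]). An instance consists of a finite set of tiles, horizontal and vertical compatibility relations, tiles $t_{\mathrm{in}}$ and $t_{\mathrm{fin}}$, and a number $k\ge1$ in unary. It asks for a compatible tiling with $2^k$ columns and any finite number of rows whose first cell is $t_{\mathrm{in}}$ and whose last cell is $t_{\mathrm{fin}}$.

**Theorem 4.2.** *Given $\varphi$, deciding whether $\mathcal A_\varphi$ is minimal is EXPSPACE-complete.*

*Proof.* **Upper bound.** Represent a state by its truth table of $2^n$ bits, updated by (1). To establish non-minimality, guess two words letter by letter and check that the resulting tables differ but agree on $D_\varphi$. Savitch's theorem gives the bound.

**Lower bound.** We first describe a checker that reads symbols $\#$ and $(j,t)$, where $0\le j<2^k$ and $t$ is a tile. Its memory consists of, in this order:

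- a column number $x$, which never changes;
- the previous symbol $A$, possibly blank;
- the last tile $B$ seen in column $x$, possibly blank;
- an error bit $\mathit{err}$.

On $\#$, it blanks $A$ and $B$ and clears $\mathit{err}$. On $(j,t)$, it sets $\mathit{err}$ in the following cases and otherwise leaves it unchanged:

- $A$ is blank and $(j,t)\ne(0,t_{\mathrm{in}})$;
- $A=(j',t')$ and $j\not\equiv j'+1\pmod{2^k}$;
- $A=(j',t')$, $j\neq0$, and $(t',t)$ is horizontally incompatible;
- $j=x$, $B$ is not blank, and $(B,t)$ is vertically incompatible.

It then stores $(j,t)$ in $A$, and stores $t$ in $B$ if $j=x$. Memory and symbols are encoded in binary, with unused codes read as blank and $\#$ respectively.

Each memory bit $b$ is set, cleared or kept, depending only on the letter and earlier memory components. Replace $b$ by two bits with updates
$$b'=\mathit{set}\vee(\mathit{keep}\wedge b),\qquad\bar b'=\mathit{clear}\vee(\mathit{keep}\wedge\bar b),$$
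where the three conditions are in dual-rail form. This is a monotone cascade with polynomial-size circuits. Let $E$ be the set of memory vectors with $\bar b=\neg b$ for every $b$. The action preserves $E$ and simulates the checker on it.

Let $x_1$ be the first bit of $x$. Writing the middle test in dual-rail form, put
$$g=\mathit{err}\vee[A\ne(2^k-1,t_{\mathrm{fin}})]\vee(x_1\wedge\bar x_1).$$
No $g^u$ is identically zero, because $x_1$ and $\bar x_1$ never change.

We claim that some $g^u$ vanishes on $E$ iff a tiling exists. If $u$ contains no $\#$, an initial error persists, so $g^u$ does not vanish on $E$. Otherwise write $u=a_r\cdots a_1\#u'$ with all $a_i\ne\#$. Then $g^u$ vanishes on $E$ iff, for every column $x$, the freshly reset checker reads $a_1,\dots,a_r$ without error and ends with $A=(2^k-1,t_{\mathrm{fin}})$. This says exactly that $a_1,\dots,a_r$ lists a tiling row by row.

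Now append two bits $y$ and $z$ to the cascade. The bit $y$ never changes. The bit $z$ is cleared when a fresh proposition $c$ holds, and is otherwise kept. Define $e(a)$ by reading the memory vector and $y$ from further fresh propositions, one per bit, and setting $z=1$ iff that memory vector lies in $E$. Lemma 4.1 yields, in polynomial time,
$$\varphi=\langle g\wedge(y\vee z)\rangle.$$
The state reached on $u$ is $\langle g^u\wedge(y\vee z)\rangle$ if $c$ never holds in $u$, and $\langle g^u\wedge y\rangle$ otherwise. These two forms are propositionally distinct, since $g^u\ne0$.

One-letter traces realize every memory vector together with $y=1$, so equivalent states have the same function $g^u$. Non-minimality can thus arise only between the two forms of a single $g^u$. The memory vectors that traces realize together with $y=0$ and $z=1$ are exactly those in $E$, by the choice of $e$ and the closure of $E$. Hence the two forms are equivalent iff $g^u$ vanishes on $E$. In that case $u$ is nonempty, and both forms are reached by varying $c$ in $u$. Therefore $\mathcal A_\varphi$ is non-minimal iff a tiling exists. Since EXPSPACE is closed under complement, the theorem follows. ∎

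## 5 Embedding Automata into Progression

In Section 3, the unsatisfiable state is $W(\mathit{ff})$, which is not propositionally false. That construction also starts from a formula, whereas our characterization must start from an automaton. This section develops one tool for both tasks.

A *backward automaton* is a nonempty finite set $D$ with a map $d\mapsto a\cdot d$ for each letter, and a map $\iota:\Sigma\to D$. It assigns to the trace $ua$ the element $u\cdot\iota(a)$. For subsets of $D$, write $aI=\{a\cdot d\mid d\in I\}$ and $a^{-1}P=\{d\mid a\cdot d\in P\}$.

We will represent each $P\subseteq D$ by a formula, so that progression acts as $P\mapsto a^{-1}P$. A valuation will hold instructions for deleting elements from $D$ until one remains. An inconsistent instruction stops the deletion early, and the surviving set determines the value of each formula.

### 5.1 Scans

A *cell* is a pair of bits $(x,\bar x)$. The pairs $(1,0)$ and $(0,1)$ represent $1$ and $0$. The pairs $(0,0)$ and $(1,1)$ are the *errors* $\bot$ and $\top$.

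A *scan* passes over cells $1,\dots,m$ in order, deciding whether to read each cell from the values read so far. It immediately outputs $0$ if it reads $\bot$, and $1$ if it reads $\top$. If it reads no error, its output is an arbitrary function of the values read.

**Lemma 5.1.** *Every scan computes a monotone function. Suppose its decisions and its error-free output have Boolean circuits of total size $S$, with skipped cells presented as $0$. Then it has a monotone circuit of size $O(S+m)$.*

*Proof.* Every scan has such circuits of some size, so it suffices to prove the second claim. Define cells $(y_j,\bar y_j)$ inductively. Let $r_j$ and $\bar r_j$ be the dual-rail forms of the decision to read cell $j$ and of its negation, evaluated on the earlier $y$-cells. Put
$$y_j=r_j\wedge x_j,\qquad\bar y_j=\bar r_j\vee\bar x_j.$$
If the earlier $y$-cells contain no error, this cell equals input cell $j$ when that cell is read, and represents $0$ when it is skipped.

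Let $H_{m+1}$ be the dual-rail output circuit on the $y$-cells, and put
$$H_j=(y_j\wedge\bar y_j)\vee\big((y_j\vee\bar y_j)\wedge H_{j+1}\big).$$
Then $H_1=0$ if the first erroneous $y$-cell is $\bot$, and $H_1=1$ if it is $\top$. If there is none, $H_1=H_{m+1}$. So $H_1$ computes the scan. ∎

### 5.2 Gradings

A grading determines where the instruction for each subset is stored and how it is interpreted.

**Definition 5.2.** A *grading of height $h$* gives each nonempty $I\subseteq D$ a weight $w(I)\in\{1,\dots,h\}$ and a linear order $<_I$, such that:

- **(G1)** $w(J)<w(I)$ whenever $\emptyset\ne J\subsetneq I$;
- **(G2)** $w(aI)\le w(I)$, and if equality holds, then $d\mapsto a\cdot d$ is an order isomorphism from $(I,<_I)$ to $(aI,<_{aI})$.

**Lemma 5.3.**

1. *If some $r$ satisfies $u^r\cdot d=u^{r+1}\cdot d$ for all $u$ and $d$, then $D$ has a grading.*
2. *The set $D_\varphi$ has a grading of height $2^{n+1}$, where $n=|\mathrm{tcl}(\varphi)|$.*

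*Proof.* (1) Form a graph on the nonempty subsets, with edges $I\to aI$ and edges $I\to J$ for $J\subsetneq I$. Number its strongly connected components so that edges between components go downward. Let $w(I)$ be the number of the component of $I$. Cardinality never increases along an edge, so all edges within a component are letters acting bijectively. This gives (G1) and the inequality in (G2).

A closed walk at $I$ induces a permutation $\pi$ of $I$ with $\pi^r=\pi^{r+1}$, so $\pi$ is the identity. Two walks within a component that have the same endpoints therefore induce the same bijection, as one sees by appending a common return walk. Order one set in each component arbitrarily, and transport its order along these bijections. This gives (G2).

(2) View the elements of $I$ as bit strings of length $n$. Let $w(I)$ count their distinct nonempty prefixes, and let $<_I$ be the lexicographic order. Then $w(I)<2^{n+1}$, and (G1) is clear.

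A letter acts on prefixes and maps those of $I$ onto those of $aI$. Thus $w(aI)\le w(I)$, and equality makes this map injective. Assume equality, and let $d<_Id'$ first differ at position $i$. Their images agree before $i$, and differ at $i$ by injectivity. Monotonicity then gives $(a\cdot d)_i=0$ and $(a\cdot d')_i=1$. So the order is preserved. ∎

### 5.3 Algorithm

Fix a grading of height $h$ and let $\ell=\max(1,\lceil\log_2|D|\rceil)$. Our cascade consists of registers $Z_h,\dots,Z_1$, in this order, each with $\ell$ cells. Its length is $2h\ell$. Reading a register cell by cell yields either its first error or a number below $2^\ell$.

For $|I|\ge2$, let $\mathrm{del}(I,j)$ be $I$ without its element of rank $j\bmod|I|$ in $<_I$, with ranks starting at $0$. If $J$ is $I$ with one element removed, let $\mathrm{num}(I,J)$ be the rank of that element.

*Decoding.* To decode a vector $v$, start with $I=D$. While $|I|\ge2$, read $Z_{w(I)}$. If it yields a number $j$, replace $I$ by $\mathrm{del}(I,j)$. If it yields an error, stop. Let $I(v)$ be the final set. Let the *mark* $\mu(v)$ be the error encountered, or $\bot$ if there was none.

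By (G1), the registers are read in decreasing order. In particular, for each $d\in D$ there is a vector $v_d$ with $I(v_d)=\{d\}$. For $P\subseteq D$, define
$$f_P(v)=1\iff\begin{cases}I(v)\subseteq P&\text{if }\mu(v)=\bot,\\ I(v)\cap P\ne\emptyset&\text{if }\mu(v)=\top.\end{cases}\tag{2}$$
The two conditions coincide when $I(v)$ is a singleton.

*Updating.* For each letter $a$, fix a chain $D=C_0\supsetneq\dots\supsetneq C_s=aD$ that removes one element at a time. Algorithm 1 gives register $Z_k$ of $a\cdot v$. All its reads refer to $v$.

```
Algorithm 1: the new content of register Z_k under letter a

1  if k > w(aD) then
2      if k = w(C_j) for some j < s then return num(C_j, C_{j+1})
3      else return 0
4  I := D
5  loop                                  // invariant: w(aI) ≥ k
6      if |aI| = 1 then return 0
7      if w(I) = k then return KEEP
8      j := the result of reading Z_{w(I)}
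9      if j is an error then return j
10     J := del(I, j)
11     if w(aJ) < k then return num(aI, aJ)
12     I := J
```

A returned number is written into the cells. The results $\bot$ and $\top$ set all bits of the register to $0$ and to $1$ respectively. KEEP leaves all its bits unchanged. When line 11 returns, the invariant gives $aJ\ne aI$. These sets then differ by exactly one element, so the result is defined.

### 5.4 Analysis of the Algorithm

**Lemma 5.4.** *The functions $f_P$ are monotone, and Algorithm 1 defines a monotone cascade.*

*Proof.* To compute $f_P$, run the decoding, but output $1$ as soon as $I\subseteq P$ and $0$ as soon as $I\cap P=\emptyset$. These early outputs agree with (2), since $I$ only shrinks and stays nonempty. If an error is read first, then (2) gives $0$ for $\bot$ and $1$ for $\top$. Thus $f_P$ is a scan, and Lemma 5.1 applies.

In Algorithm 1, the invariant and (G2) give $w(I)\ge k$. Hence line 8 reads only registers of index greater than $k$, in decreasing order. Fix a bit $x$ of $Z_k$. For $b\in\{0,1\}$, let $g_b$ output the value written to $x$, or $b$ if the result is KEEP. By line 9, both $g_0$ and $g_1$ are scans of the preceding registers. The new value of $x$ is $g_0\vee(g_1\wedge x)$, which is a monotone function of $x$ and earlier bits. ∎

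**Lemma 5.5.** *For every vector $v$ and letter $a$, we have $I(a\cdot v)=aI(v)$. If this set is not a singleton, then $\mu(a\cdot v)=\mu(v)$.*

*Proof.* Let $D=I_0\supsetneq\dots\supsetneq I_r=I(v)$ be the sets visited in decoding $v$. We follow the decoding of $a\cdot v$.

**Basis.** The weights of $C_0,\dots,C_{s-1}$ are distinct and exceed $w(aD)$. By line 2, the decoding passes through these sets and reaches $aD=aI_0$.

**Induction.** Suppose it has reached $K=aI_t$, where $t$ is the largest index with this image. If $K$ is a singleton, then $K=aI_r$ and we are done. Otherwise the decoding reads the new content of $Z_k$, where $k=w(K)\le w(aD)$.

Consider Algorithm 1 for this $k$. For every $t'<t$, the set $aI_{t'}$ contains $K$ and is not a singleton, and the old register $Z_{w(I_{t'})}$ yields a number. Moreover,
$$w(I_{t'})>w(I_t)\ge k\quad\text{and}\quad w(aI_{t'+1})\ge k.$$
So the loop does not return before reaching $I=I_t$. There are two cases.

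- $w(I_t)=k$. The register is kept, and $a$ is an order isomorphism from $I_t$ to $K$ by (G2). If $t<r$, the register yields a number $j$, and $\mathrm{del}(K,j)=a\,\mathrm{del}(I_t,j)=aI_{t+1}$. If $t=r$, it yields the error $\mu(v)$, because $|I_r|\ge2$.
- $w(I_t)>k$. If $t<r$, then $aI_{t+1}\subsetneq K$ by the choice of $t$, so line 11 returns $\mathrm{num}(K,aI_{t+1})$. If $t=r$, line 9 returns $\mu(v)$.

In both cases, the decoding proceeds to $aI_{t+1}$ if $t<r$, and stops at $aI_r$ with mark $\mu(v)$ if $t=r$. ∎

**Theorem 5.6.** *Let a backward automaton have a grading of height $h$, and let $\ell=\max(1,\lceil\log_2|D|\rceil)$. There are formulas $\Phi_P$ for $P\subseteq D$, each with at most $4h\ell+2|\mathcal P|+2$ temporal subformulas, such that:*

1. *$\mathrm{fp}(\Phi_P,a)\sim\Phi_{a^{-1}P}$;*
2. *$ua\models\Phi_P$ iff $u\cdot\iota(a)\in P$;*
3. *$\Phi_P\le_p\Phi_{P'}$ iff $P\subseteq P'$;*
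4. *$\Phi_\emptyset\sim\mathit{ff}$ and $\Phi_D\sim\mathit{tt}$.*

*Proof.* By Lemma 5.4, we may apply Lemma 4.1 with $e(a)=v_{\iota(a)}$ and put $\Phi_P=\langle f_P\rangle$. We have $aI\subseteq P$ iff $I\subseteq a^{-1}P$, and $aI$ meets $P$ iff $I$ meets $a^{-1}P$. Lemma 5.5 therefore gives $f_P(a\cdot v)=f_{a^{-1}P}(v)$ for every $v$, which proves item 1.

Also, $f_P(v_d)=1$ iff $d\in P$. This gives item 2 and the forward direction of item 3. The backward direction of item 3 and all of item 4 are immediate from (2). ∎

## 6 What Progression Can Produce

### 6.1 Decisive Formulas

**Theorem 6.1.** *Every formula $\varphi$ with $n$ temporal subformulas has an equivalent formula that is faithful and decisive, with $O(n2^n)$ temporal subformulas and size $2^{O(n)}$.*

*Proof.* Take $D=D_\varphi$, let $\iota(a)$ be the type of the trace $a$, and use the grading of Lemma 5.3(2). By Theorem 5.6(2), the models of $\Phi_P$ are the traces whose type lies in $P$. Thus $\psi=\Phi_{P_0}$ is equivalent to $\varphi$ for $P_0=\{d\in D\mid\varphi(d)=1\}$.

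All states of $\mathcal A_\psi$ have the form $\Phi_P$. Since every element of $D$ is the type of a trace, $\Phi_P\Rightarrow\Phi_{P'}$ implies $P\subseteq P'$. Likewise, $\Phi_P$ is unsatisfiable only if $P=\emptyset$, and valid only if $P=D$. By Theorem 5.6(3) and (4), $\psi$ is faithful and decisive.

As $h=2^{n+1}$ and $\ell\le n$, there are at most $8n2^n+2n+2$ temporal subformulas. For the size, store subsets of $D$ as bit vectors of length at most $2^n$. Given tables for $D$, $P_0$ and the action, the decoding and Algorithm 1 run in time $2^{O(n)}$. By Lemma 5.1, all scans in Lemma 5.4 then have monotone circuits of size $2^{O(n)}$. We combine the circuits for the at most $2^n$ letters by a case distinction on the letter, and apply the size bound of Lemma 4.1. ∎

Faithfulness alone costs only linearly many temporal subformulas. In contrast, the exponential in Theorem 6.1 is already forced by the requirement on unsatisfiable states.

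**Theorem 6.2.** *For infinitely many $n$, there is a formula $\varphi$ with $n$ temporal subformulas and $O(\log n)$ propositions with the following property. If $\psi\equiv\varphi$ and every unsatisfiable state of $\mathcal A_\psi$ is $\sim\mathit{ff}$, then $|\mathrm{tcl}(\psi)|\ge2^n/n^{O(1)}$.*

*Proof.* Let $k\ge4$ be a power of two. A letter carries three flags $o,c,z$, an index in $\{0,\dots,k-1\}$, and a slot in $\{0,\dots,k/2-1\}$, with both numbers in binary. Let $\mathit{idx}_i$ and $\mathit{slot}_t$ be the conjunctions of literals testing these numbers. Obtain $\mathit{slot}'_t$ by putting $\mathsf X$ before each literal of $\mathit{slot}_t$. Let $\varphi=\alpha\wedge\beta$, where
$$\begin{aligned}
\alpha&=\mathsf G\Big(\neg z\vee\mathsf N\mathit{ff}\vee\Big(\mathsf Xz\wedge\bigvee_{t<t'}(\mathit{slot}_t\wedge\mathit{slot}'_{t'})\Big)\Big),\\
\beta&=\mathsf G\Big(\neg o\vee\Big(\neg c\ \mathsf U\ \bigvee_i\big(\mathit{idx}_i\wedge\mathsf F(z\wedge\mathit{idx}_i)\big)\Big)\Big).
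\end{aligned}$$
There are $k$ Eventually subformulas and $O(\log k)$ other temporal subformulas, so $n=k+O(\log k)$. Under $\alpha$, the letters with flag $z$ form a suffix with increasing slots. Hence there are at most $k/2$ of them.

For a set $S$ of $k/2$ indices, let its *block* list these indices in $k/2$ letters without $z$. Only the first letter has flag $o$, and only the last has flag $c$. At the start of this block, $\beta$ requires a later $z$-letter with index in $S$.

Let $u$ be a concatenation of blocks. We claim that $\mathrm{fp}(\varphi,u)$ is unsatisfiable iff $u$ contains all $\binom{k}{k/2}$ blocks. If it does, then any set of at most $k/2$ indices is disjoint from some block, so no continuation satisfies both $\alpha$ and $\beta$. If the block of $S$ is missing, list the complement of $S$ in $z$-letters with increasing slots and without $o$. This complement meets every other block, so we obtain a model.

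Now let $\psi$ be as in the statement, let $m=|\mathrm{tcl}(\psi)|$, and let $\mathbf1\in\{0,1\}^m$ be the all-ones vector. A monotone function is zero iff it vanishes at $\mathbf1$. By (1) and the hypothesis, $\mathrm{fp}(\psi,u)$ is unsatisfiable iff $\psi(u\cdot\mathbf1)=0$.

For each family $\mathcal F$ of blocks, let $u_{\mathcal F}$ be their concatenation in a fixed order. Suppose $\mathcal F\not\subseteq\mathcal G$, and let $u$ list the blocks outside $\mathcal F$. The claim gives
$$\psi(u\cdot(u_{\mathcal F}\cdot\mathbf1))=0,\qquad\psi(u\cdot(u_{\mathcal G}\cdot\mathbf1))=1.$$
So the vectors $u_{\mathcal F}\cdot\mathbf1\in\{0,1\}^m$ are pairwise distinct. Therefore
$$m\ge\binom{k}{k/2}\ge\frac{2^k}{k+1}\ge\frac{2^n}{n^{O(1)}}.\qquad∎$$

### 6.2 The Class of Progression Automata

Call a partial order $\le$ on the states of a TDFA *compatible* if, whenever $q\le q'$ and $a\in\Sigma$, we have $\delta(q,a)\le\delta(q',a)$, and $(q,a)\in T$ implies $(q',a)\in T$. Equality is always compatible, and $\le_p$ is compatible on every $\mathcal A_\varphi$.

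**Theorem 6.3.** *A TDFA with all states reachable is isomorphic to some $\mathcal A_\varphi$ iff it is counter-free. In that case, for every compatible partial order $\le$, one can choose $\varphi$ so that the isomorphism identifies $\le$ with $\le_p$.*

*Proof.* ($\Rightarrow$) In the cascade of $\varphi$, consider the sequence $u^j\cdot v$ for $j=0,1,\dots$. We show by induction on $i$ that coordinate $i$ is constant from $j=i$ on. From $j=i-1$ on, the earlier coordinates are constant. Coordinate $i$ is then updated by a fixed monotone map on $\{0,1\}$. Such a map is constant or the identity, so one more step suffices.

Hence $u^n\cdot v=u^{n+1}\cdot v$ for all $v$. By (1), $\mathrm{fp}(\varphi,u'u^n)\sim\mathrm{fp}(\varphi,u'u^{n+1})$ for all $u'$, so $\mathcal A_\varphi$ is counter-free.

($\Leftarrow$) Let $D$ be the set of upward-closed subsets of $(Q,\le)$. Put
$$a\cdot U=\{q\mid\delta(q,a)\in U\},\qquad\iota(a)=\{q\mid(q,a)\in T\}.$$
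Both sets are upward closed by compatibility. Since $u\cdot U=\{q\mid\delta(q,u)\in U\}$, counter-freeness and Lemma 5.3(1) provide a grading. Apply Theorem 5.6, and for $q\in Q$ let $P_q=\{U\in D\mid q\in U\}$. Then
$$a^{-1}P_q=P_{\delta(q,a)},\qquad\iota(a)\in P_q\iff(q,a)\in T,\qquad P_q\subseteq P_{q'}\iff q\le q'.$$
So $q\mapsto[\Phi_{P_q}]_\sim$ is injective, commutes with transitions, and preserves and reflects acceptance and order. Take $\varphi=\Phi_{P_{q_0}}$, where $q_0$ is the initial state. Since all states are reachable, the image of this map is exactly the state set of $\mathcal A_\varphi$. ∎

## 7 Related Work

*Progression and Minimal Automata.* Progression modulo propositional equivalence underlies translations for both LTL [13] and LTLf [20]. Duret-Lutz et al. [11] reduce the resulting automata by local rewriting rules and by merging states with identical outgoing transitions. These steps do not guarantee minimality. Their propositional equivalence also interprets negation above temporal operators. Theorem 6.2 depends on monotonicity, and we do not claim it for that variant.

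Comparing states only on $D_\varphi$ is a form of Brzozowski's method [5], which Zhu et al. [23] apply to LTLf. Brzozowski and Tamm [6] characterize the nondeterministic automata whose subset construction is minimal. These works operate on automata. Theorem 3.3 achieves minimality within the logic, with linearly many temporal subformulas. The encodings in Theorems 3.4 and 4.2 follow standard patterns: polynomial-space computations as traces [17], and a universally chosen column of a tiling. Bansal et al. [3] prove EXPSPACE-completeness of a different LTLf problem, model checking non-terminating systems.

*Cascade Decompositions.* The connection between temporal logic and cascades of reset automata is classical [8]. Boker, Lehtinen and Sickert [4] use it to translate counter-free automata into formulas. Those translations preserve the language, while Theorem 6.3 recovers the automaton and its order. Storing chains of subsets by level, and the argument of Lemma 5.3(1), come from the holonomy decomposition [22]. Our presentation is closest to that of Egri-Nagy and Nehaniv [12]. We add interrupted chains, which make the construction monotone and meaningful on all vectors, and the prefix-counting grading, which keeps it singly exponential for formulas. The propagation of two errors in a scan is inspired by observably sequential computation [7].

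*Monitoring.* Kupferman and Vardi [15] distinguish bad prefixes from those that reveal a violation syntactically. They prove a lower bound of $2^{2^{\Omega(\sqrt n)}}$ on nondeterministic automata for the bad prefixes of LTL formulas of length $n$. Theorem 6.2 uses the same kind of counting over families of sets, with the slot counter making the exponent sharp in the number of temporal subformulas. Progression-based monitors obtain early verdicts through a complete simplifier [1] or through satisfiability checks at run time [19]. Theorems 6.1 and 6.2 give the cost of moving this work into the specification.

## 8 Concluding Remarks

Every LTLf property has a formulation whose progression automaton is minimal and whose state entailments are propositional. Linearly many temporal subformulas suffice for this, while reducing valid and unsatisfiable states to constants can require exponentially many. Beyond counter-freeness, progression imposes no restriction on the automaton.

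Several questions remain. Firstly, Theorem 3.4 leaves a gap between P/poly and NP/poly. Secondly, Theorem 6.1 counts shared subformulas once, and we do not know whether a singly exponential syntax tree suffices. Lastly, we have not evaluated the rewriting experimentally. It trades fewer states for larger Boolean descriptions of each state, so the natural cases to try are specifications whose set of types has a small decision diagram.
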